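# HOW MANY UTILITIES MUST BE READ IN THE INVERSE MATROID PROBLEM UNDER THE HAMMING DISTANCE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse matroid problem under the sum-type weighted Hamming distance asks for a cheapest set of utilities whose modification makes a given base optimal. We ask how many utilities a randomized algorithm must read to approximate the optimal value, when the matroid, the base and the penalties are known and the modifications are unbounded. Let $m$ be the number of elements, let $W$ be the total penalty, and fix a small $\varepsilon>0$. For regular matroids, and thus for spanning trees, $O(\log m\log\log m)$ readings distinguish the value $0$ from values at least $\varepsilon W$, and $(\log m)^{O(1/\varepsilon^2)}$ readings estimate the value within $\varepsilon W$. For a minor-closed class of matroids representable over a fixed finite field, both tasks take a bounded number of readings if the class omits some fan, and require $\Omega(\log m)$ readings otherwise. The main tool is a cover of the exchange graph of a regular matroid by complete bipartite graphs in which each element occurs $O(\log m)$ times.

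*Mathematics Subject Classification:* 90C27, 05B35, 68W20.

*Key words:* inverse problems, Hamming distance, regular matroids, property testing, biclique covers.

## 1 Introduction

Let $M$ be a matroid on a set $S$ of $m\ge2$ elements. A base is *optimal* for a utility vector $\mathbf c\in\mathbb R^S_{\ge0}$ if no base has larger total utility. Fix a base $B$ and penalties $w_e>0$, $e\in S$. Write $w(X)=\sum_{e\in X}w_e$ and $W=w(S)$. In the unbounded inverse problem under the sum-type Hamming distance, one looks for $\mathbf d\in\mathbb R^S_{\ge0}$ such that

- (I) $B$ is optimal for $\mathbf d$;
- (II) $w(\{e:d_e\ne c_e\})$ is as small as possible.

We denote the optimal value by $z(\mathbf c)$. Aman, Hassanpour and Tayyebi [2] reduced this problem, even with bounds on $\mathbf d-\mathbf c$, to a bipartite node cover problem.

The ratio $z(\mathbf c)/W$ is the share of the data that must be wrong if $B$ is really optimal. Someone who audits the choice of $B$ would like to know this share without measuring every utility. We therefore ask how much of $\mathbf c$ must be read, and how the answer depends on the matroid.

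Our algorithms know $M$, $B$ and $\mathbf w$, and are charged only for reading entries of $\mathbf c$. Let $0<\varepsilon\le1/2$.

- An *$\varepsilon$-tester* accepts if $z(\mathbf c)=0$ and rejects if $z(\mathbf c)\ge\varepsilon W$, in each case with probability at least $2/3$. It is *one-sided* if it always accepts when $z(\mathbf c)=0$. It is *nonadaptive* if it selects all its readings in advance.
- An *$\varepsilon$-estimator* returns, with probability at least $2/3$, a number within $\varepsilon W$ of $z(\mathbf c)$.

A matroid is *regular* if it is representable over every field; graphic and cographic matroids are examples. A *fan* is the cycle matroid of a path together with one further vertex joined to all vertices of the path. Logarithms are to base 2. We prove the following.

1. Every regular matroid, with any base and penalties, has an $\varepsilon$-tester with $O(\varepsilon^{-1}\log m\cdot\log(\varepsilon^{-1}\log m))$ readings and an $\varepsilon$-estimator with $(\varepsilon^{-1}\log m)^{O(1/\varepsilon^2)}$ readings (Theorem 4).
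2. In a minor-closed class representable over a fixed finite field, the number of readings can be made independent of $m$ if the class omits some fan. Otherwise $\Omega(\varepsilon^{-1}\log(\varepsilon m))$ readings are necessary for small $\varepsilon$ (Theorem 5). So, for fixed small $\varepsilon$, the tester in item 1 is optimal up to a factor $O(\log\log m)$.
3. In every matroid, a nonadaptive one-sided $(\varepsilon/6)$-tester with $q$ readings yields an $\varepsilon$-estimator with $(q/\varepsilon)^{O(1/\varepsilon^2)}$ readings (Theorem 2).

Section 2 describes earlier work. Section 3 gives the two algorithms. Section 4 treats regular matroids, and also derives an exact $m^{1+o(1)}$-time algorithm for spanning trees with polynomially bounded integer penalties. Section 5 treats minor-closed classes, and shows that the bounded and bottleneck-type problems need $\Omega(m)$ readings. Section 6 lists what remains open.

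## 2 Literature review

He, Zhang and Yao [19] solved the inverse spanning tree problem under the sum-type Hamming distance by node covers. The extension to matroids in [2] takes $O(|B|^3m)$ time. Bérczi, Mendoza-Cadena and Soto [4] studied inverse matroid problems with subset constraints. These works take the whole utility vector as input.

Several other questions concern reading few weights. Diwan et al. [12] find cheapest exact certificates for an optimal base when the weights lie in known uncertainty sets. Chazelle, Rubinfeld and Trevisan [8] estimate the weight of a minimum spanning tree. Czumaj and Sohler [10] test Euclidean minimum spanning trees, measuring distance by changes to the tree. We have not found earlier work on testing or estimating $z(\mathbf c)$ for classes of matroids.

The closest results are on monotonicity testing, because the optimality of $B$ is monotonicity on a poset of height two. For unit penalties, the tester of Fischer et al. [15] uses $O(\sqrt{m/\varepsilon})$ readings. Yoshida [23] showed that the exponent $1/2$ is optimal for nonadaptive testers on such posets. His better bounds for sparse posets, and the testers based on transitive-closure spanners [5], do not help for all spanning trees: our poset may have $\Theta(m^2)$ relations, none implied by the others.

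Testing whether a sequence of length $n$ is sorted requires $\Omega(\log n)$ readings [14, 7]. Saks and Seshadhri [21] estimate its distance from sortedness within $\varepsilon n$ with $(1/\varepsilon)^{O(1/\varepsilon)}(\log n)^{O(1)}$ readings. Sequences give special instances of our problem, and on those instances their bound is better than ours.

We borrow several techniques. The tester uses Levin's division of work among scales [20] and a median argument that also appears in [23]. The estimator calls the matching algorithm of Yoshida, Yamamoto and Ito [24] on a sparse random graph, which plays a role like that of the matching covers of [17]. Small biclique covers are known for many geometric graphs [6], and their use in flow computations goes back to Feder and Motwani [13]. Our cover uses the clusters of top trees [1] and, as in [3], cuts Seymour's decomposition [22] at a central node.

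## 3 Testing and estimation under the sum-type Hamming distance

The *exchange graph* of $(M,B)$ is the bipartite graph on $S$ with edge set
$$E=\{(i,j): i\in B,\ j\in S\setminus B,\ (B\setminus\{i\})\cup\{j\}\text{ is a base}\}.$$
A pair $(i,j)\in E$ is a *conflict* of $\mathbf c$ if $c_i<c_j$. Let $E_{\mathbf c}$ be the set of conflicts. The base $B$ is optimal if and only if $E_{\mathbf c}=\emptyset$ [2, Theorem 1]. In this section we assume $E\neq\emptyset$, since otherwise $z$ is identically zero.

For $Y\subseteq S$, let $\mathbf c^Y$ be obtained from $\mathbf c$ by raising the entries in $Y\cap B$ to $\max_e c_e$ and lowering those in $Y\setminus B$ to $0$. Its conflicts are exactly the conflicts of $\mathbf c$ with no end in $Y$. Also,
$$z(\mathbf c)\le w(Y)+z(\mathbf c^Y).\tag{1}$$
The first lemma is the unbounded case of the reduction in [2], together with its dual.

**Lemma 1.** *The value $z(\mathbf c)$ is the minimum penalty of a node cover of $E_{\mathbf c}$. It is also the maximum of $\sum x_{ij}$ over all $\mathbf x\ge0$ supported on $E_{\mathbf c}$ such that the pairs containing any element $e$ carry at most $w_e$ in total.*

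*Proof.* A feasible $\mathbf d$ differs from $\mathbf c$ at an end of every conflict. Conversely, $\mathbf c^Y$ is feasible for every node cover $Y$. The second statement is linear programming duality, since the node cover polyhedron of a bipartite graph is integral. ∎

A *biclique* is a pair $K=(I,J)$ of nonempty sets with $I\times J\subseteq E$. Put $w(K)=w(I\cup J)$. A *biclique cover* is a family of bicliques with multiplicities $\lambda_K>0$ such that each pair of $E$ lies in bicliques of total multiplicity at least 1. The *load* of an element is the total multiplicity of the bicliques containing it, and the load of the cover is the largest load of an element. The cover is *integral* if all multiplicities equal 1.

**Lemma 2.** *Let $\mathbf x$ satisfy the constraints of Lemma 1, let $K=(I,J)$ be a biclique, and put $x(K)=\sum_{(i,j)\in I\times J}x_{ij}$. There are $I'\subseteq I$ and $J'\subseteq J$ with $I'\times J'\subseteq E_{\mathbf c}$ and $w(I'),w(J')\ge x(K)/2$.*

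*Proof.* We may assume $x(K)>0$. Let $a$ be a median of $c_i$ when the pairs $(i,j)\in I\times J$ are weighted by $x_{ij}$. Take $I'=\{i\in I:c_i\le a\}$ and $J'=\{j\in J:c_j>a\}$. The pairs with $c_i\le a$ carry at least $x(K)/2$ and have an end in $I'$. The conflicts with $c_i\ge a$ carry at least $x(K)/2$ and have an end in $J'$. The constraints on $\mathbf x$ give both inequalities. ∎

**Algorithm 1.**

**Input:** A biclique cover of load at most $L$, the penalties, and $\varepsilon$.

**Initialization:** Set $\gamma=\varepsilon/L$ and $r=\lceil\log(2/\gamma)\rceil$.

**Step 1:** For each $s=1,\dots,r$, perform $\lceil16\cdot2^{-s}/\gamma\rceil$ independent trials of the following kind.

- Draw a biclique $K$ with probability proportional to $\lambda_Kw(K)$.
- Draw $2^{s+2}$ elements of $K$ independently, choosing $e$ with probability $w_e/w(K)$.

**Step 2:** Read the utilities of all drawn elements.

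**Output:** Reject if two of them form a conflict, and accept otherwise.

The algorithm is nonadaptive and one-sided. To analyze it, suppose that $z(\mathbf c)\ge\varepsilon W$. Take an optimal $\mathbf x$ in Lemma 1 and set $\eta_K=x(K)/w(K)\le1$. For the biclique drawn in a trial,
$$\mathbb E\,\eta_K=\frac{\sum_K\lambda_Kx(K)}{\sum_K\lambda_Kw(K)}\ge\frac{z(\mathbf c)}{LW}\ge\gamma .$$
Let $\rho_s$ be the probability that $2^{-s}<\eta_K\le2^{1-s}$. Then $\gamma\le2^{-r}+\sum_{s=1}^r2^{1-s}\rho_s$, and so $\sum_{s=1}^r2^{-s}\rho_s\ge\gamma/4$.

If $\eta_K>2^{-s}$, a trial with index $s$ misses each of the two sets of Lemma 2 with probability at most $(1-2^{-s-1})^{2^{s+2}}\le \exp(-2)$. Hence a trial with index $s$ finds a conflict with probability at least $\rho_s/2$. All trials fail with probability at most
$$\exp\Big(-\frac8\gamma\sum_{s=1}^r2^{-s}\rho_s\Big)\le \exp(-2)<\frac13 .$$
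The number of readings is at most $64r/\gamma+2^{r+3}\le(64r+32)/\gamma$. This proves the following.

**Theorem 1.** *If the exchange graph has a biclique cover of load at most $L$, then Algorithm 1 is a nonadaptive one-sided $\varepsilon$-tester with $O((L/\varepsilon)\log(L/\varepsilon))$ readings.*

We now turn a tester into an estimator. Put $\delta=\varepsilon/6$, and suppose that a nonadaptive one-sided $\delta$-tester with at most $q$ readings is given.

**Lemma 3.** *There is a probability distribution $p$ on $E$, independent of $\mathbf c$, such that $p(E_{\mathbf c})\ge q^{-2}$ whenever $z(\mathbf c)\ge\delta W$.*

*Proof.* Let $R$ be the random set read by the tester. Draw a uniform pair among the at most $q^2/4$ pairs of $E$ inside $R$, or a fixed pair if there is none. If $R$ contains no conflict, then $\mathbf c$ agrees on $R$ with $\mathbf c^{S\setminus R}$, for which $B$ is optimal, so the tester accepts. Therefore, if $z(\mathbf c)\ge\delta W$, the set $R$ contains a conflict with probability at least $2/3$. This gives $p(E_{\mathbf c})\ge(2/3)(4/q^2)$. ∎

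Set $\theta=\delta W/m$ and make $N_e=\lceil w_e/\theta\rceil$ copies of each element $e$. The total number $N$ of copies satisfies $N\ge m/\delta\geq 24$ and $\theta N\le(1+\delta)W\le2W$.

Build a bipartite multigraph $H$ on the copies from $h=\lceil2q^2N/\delta^2\rceil$ independent edges. For each edge, draw $(i,j)$ from $p$ and join independent uniform copies of $i$ and $j$. Let $H_{\mathbf c}$ consist of the edges that come from conflicts, and let $\nu(H_{\mathbf c})$ be the size of its largest matching.

**Lemma 4.** *For each $\mathbf c$, with probability at least $0.99$,*
$$z(\mathbf c)-2\delta W\le\theta\,\nu(H_{\mathbf c})\le z(\mathbf c)+\delta W.$$

*Proof.* By König's theorem, $\nu(H_{\mathbf c})$ is the minimum size of a node cover of $H_{\mathbf c}$. The copies of an optimal node cover of $E_{\mathbf c}$ form such a cover, of size at most $z(\mathbf c)/\theta+m$. This gives the upper bound.

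For the lower bound, fix a set $X$ of copies with $\theta|X|<(1-\delta)(z(\mathbf c)-\delta W)$. Let $Y$ be the set of elements $e$ with at least $(1-\delta)N_e$ copies in $X$. Then
$$w(Y)\le\theta\sum_{e\in Y}N_e\le\frac{\theta|X|}{1-\delta}<z(\mathbf c)-\delta W.$$
By (1), $z(\mathbf c^Y)>\delta W$. Lemma 3, applied to $\mathbf c^Y$, shows that a pair drawn from $p$ is a conflict of $\mathbf c$ with no end in $Y$ with probability at least $q^{-2}$. For such a pair, both chosen copies avoid $X$ with probability at least $\delta^2$. Hence $X$ covers $H_{\mathbf c}$ with probability at most $\exp(-h\delta^2/q^2)\le \exp(-2N)$.

There are at most $2^N$ sets $X$, and $2^N\exp(-2N)<0.01$. Finally, $(1-\delta)(z(\mathbf c)-\delta W)\ge z(\mathbf c)-2\delta W$. ∎

We use the following result of [24]. In a graph with $N$ nodes and maximum degree at most $\Delta$, the size of a largest matching can be estimated within $\delta N$, with probability at least $0.9$, by inspecting $(\Delta/\delta)^{O(1/\delta^2)}$ adjacency lists.

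**Algorithm 2.**

**Input:** The distribution $p$, the number $q$, the penalties, and $\varepsilon$.

**Step 1:** Construct $H$. Delete all nodes of degree greater than $\Delta=2h/(\delta N)$ and merge parallel edges.

**Step 2:** Run the algorithm of [24] on what remains of $H_{\mathbf c}$. To supply the adjacency list of a node, read the utilities belonging to that node and to its at most $\Delta$ neighbours in $H$.

**Output:** The estimate multiplied by $\theta$.

Step 1 reads no utility. It deletes at most $\delta N$ nodes, so it changes $\nu(H_{\mathbf c})$ by at most $\delta N$. By Lemma 4, with probability at least $0.89$ the total error is at most $2\delta W+2\theta\delta N\le6\delta W=\varepsilon W$. Since $\Delta=O(q^2/\delta^3)$, we obtain the following.

**Theorem 2.** *For any matroid, base and penalties, a nonadaptive one-sided $(\varepsilon/6)$-tester with at most $q$ readings, $q\geq 1$, yields an $\varepsilon$-estimator with $(q/\varepsilon)^{O(1/\varepsilon^2)}$ readings. In particular, a biclique cover of load at most $L$ yields one with $(L/\varepsilon)^{O(1/\varepsilon^2)}$ readings.*

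## 4 Inverse problem on regular matroids

Call a binary matroid *basic* if it is graphic, cographic, or of rank at most five. A basic matroid stays basic under deletion, contraction, and the addition of loops or parallel elements. We first construct covers for basic matroids in which chosen elements have especially small load. This lets the loads telescope along a decomposition.

**Lemma 5.** *Let $M$ be basic, let $B$ be a base, and let $\omega_e>0$, $e\in S$, have sum $\Omega$. The exchange graph has an integral biclique cover in which each $e$ has load at most $30+10\log(\Omega/\omega_e)$.*

*Proof.* If the rank is at most five, use the stars centred at the elements of $B$. The pairs $(M,B)$ and $(M^*,S\setminus B)$ have the same exchange graph with the sides interchanged. So we may assume that $B$ is a spanning tree of a connected graph.

Form a tree $T$ from $B$ as follows. Subdivide each edge $i\in B$ by a node, also called $i$, of weight $\omega_i$. For each $j\notin B$, attach new leaves $j',j''$ of weight $\omega_j/2$ to the two ends of $j$. The original vertices have weight zero. Let $\pi_j$ be the path from $j'$ to $j''$. Then $(i,j)\in E$ if and only if $i$ lies on $\pi_j$.

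*Clusters.* A *boundary edge* of a subtree is an edge of $T$ with exactly one end in it. If there are exactly two, the path between their inner ends is the *spine* of the subtree. We define a hierarchy of subtrees, called clusters, starting from $T$. Every cluster with more than one node will have at most two boundary edges.

Let $C$ be a cluster with positive weight and more than one node. Choose $v\in C$ such that each component of $C-v$ has at most half the weight of $C$. If $C$ has two boundary edges, let $v'$ be the spine node nearest to $v$; otherwise let $v'=v$. The children of $C$ are $\{v\}$, $\{v'\}$ and the components of $C-\{v,v'\}$.

At most one component lies between $v$ and $v'$. It contains no spine node, so it has exactly two boundary edges. Every other component has one edge to $\{v,v'\}$. It inherits at most one boundary edge of $C$, because $v'$ lies on the spine when there are two. Thus all components have at most two boundary edges. Moreover, at most five children of $C$ have exactly two, namely three components and two singletons.

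Along the chain of clusters containing a given node, each step except possibly the last divides the weight by at least two. So a node of weight $\alpha>0$ lies in at most $2+\log(\Omega/\alpha)$ clusters, the smallest of which is a singleton.

*Bicliques.* For each cluster $C$ with exactly two boundary edges, let $I_C$ be the set of elements of $B$ on its spine. Let $J_C$ be the set of $j\notin B$ such that $\pi_j$ uses both boundary edges of $C$ and the parent of $C$ contains $j'$ or $j''$. Then $I_C\times J_C\subseteq E$. We keep the pairs $(I_C,J_C)$ with both sides nonempty.

Given $(i,j)\in E$, take the largest cluster $C$ that contains $i$ and neither $j'$ nor $j''$. The path $\pi_j$ enters and leaves $C$. Since $C$ either equals $\{i\}$ or has more than one node, it has exactly two boundary edges. Hence $i\in I_C$, and $j\in J_C$ by the maximality of $C$. So all of $E$ is covered.

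An element $i\in B$ has load at most $2+\log(\Omega/\omega_i)$. An element $j\notin B$ is used for at most five children of each cluster containing $j'$ or $j''$. Its load is therefore at most $10(2+\log(2\Omega/\omega_j))=30+10\log(\Omega/\omega_j)$. ∎

We identify sets with their incidence vectors over $GF(2)$. A *cycle* of a binary matroid is a disjoint union of circuits. The *sum* of binary matroids on $S_1$ and $S_2$ is the binary matroid on $S_1\triangle S_2$ whose cycles are the sets $C_1\triangle C_2\subseteq S_1\triangle S_2$, where $C_1$ and $C_2$ are cycles of the two matroids. We need Seymour's theorem [22] in the form due to Dinitz and Kortsarz [11]; see also [16, Theorem 2].

**Decomposition theorem.** *Given a binary representation of a regular matroid $M$, one can construct in polynomial time a tree $\mathcal T$ with the following properties. Each node is a matroid that is graphic, cographic, or obtained from the rank-five matroid $R_{10}$ by deleting elements and adding parallel ones. Nonadjacent nodes have disjoint ground sets. The common elements of two adjacent nodes form a set of size at most one or a three-element circuit of both. Taking the sums along all edges of $\mathcal T$ gives $M$.*

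**Lemma 6.** *Let $M$ be regular with $m\ge2$. There are a representation $(v_e)_{e\in S}$ of $M$ in a binary space $V$, a family $\Gamma$ of vectors of $V$ representing a basic matroid, a partition of $S$ into pieces $P_t$ of size at most $m/2$, and subspaces $F_t\subseteq V$ of dimension at most two, such that:*

- *(a) every nonzero vector of every $F_t$ occurs in $\Gamma$;*
- *(b) if $y_t\in\operatorname{span}\{v_e:e\in P_t\}$ for all $t$ and $\sum_ty_t=0$, then $y_t\in F_t$ for all $t$.*

*Proof.* Let $U$ be the union of the ground sets of the nodes of $\mathcal T$, and let $Z\subseteq GF(2)^U$ be the sum of their cycle spaces. Each element of $U$ lies in one node or in two adjacent nodes, and $S$ consists of those lying in one. By the definition of a sum, the cycles of $M$ are the members of $Z$ contained in $S$. Put $V=GF(2)^U/Z$ and let $v_e$ be the image of $\{e\}$, for $e\in U$. Then $(v_e)_{e\in S}$ represents $M$.

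Choose a node $M_0$, with ground set $S_0$, such that each component of $\mathcal T-M_0$ contains at most $m/2$ elements of $S$. For each component introduce an index $t$, and let $U_t$ be the union of its ground sets. For each $e\in S\cap S_0$ introduce a further index $t$ with $U_t=\{e\}$. The sets $U_t$ are pairwise disjoint. Put
$$P_t=U_t\cap S,\qquad T_t=U_t\cap S_0,\qquad F_t=\operatorname{span}\{v_e:e\in T_t\},\qquad\Gamma=(v_e)_{e\in S_0}.$$
Each $T_t$ has at most one element, or has three elements whose vectors add to zero. This gives (a) and the bound on the dimension.

Every member of $Z$ can be written as
$$C_0+\sum_tC_t,\tag{2}$$
where $C_0$ is a cycle of $M_0$, and $C_t\in Z$ is contained in $U_t$.

To prove (b), write $y_t$ as the image of a set $Y_t\subseteq P_t$. Then $\sum_tY_t\in Z$; express it in the form (2). The sets $Y_t$ and $C_t$ agree on $U_t\setminus T_t$. So $Y_t+C_t\subseteq T_t$, and its image $y_t$ lies in $F_t$.

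It remains to identify the matroid of $\Gamma$. If a set (2) is contained in $S_0$, then $C_t\subseteq T_t$ for all $t$. After adding the circuit $T_t$ of $M_0$ where necessary, each $C_t$ has at most one element. Hence the dependencies of $\Gamma$ are generated by the cycles of $M_0$ and some singletons. The matroid of $\Gamma$ is thus obtained from $M_0$ by contracting some elements and restoring them as loops, so it is basic. Finally, discard the empty pieces. ∎

**Theorem 3.** *For every regular matroid on $m$ elements and every base, the exchange graph has an integral biclique cover of load at most $200\log m$. It can be constructed in polynomial time from a binary representation.*

*Proof.* We use induction on $m$; for $m=1$ there is nothing to cover. Apply Lemma 6. The pairs of $E$ inside $P_t$ form the exchange graph of the regular matroid $(M/(B\setminus P_t))|P_t$ with base $B\cap P_t$. By induction they can be covered with load at most $200\log|P_t|$. Call a pair of $E$ *crossing* if its ends lie in different pieces. It suffices to cover the crossing pairs so that every element of $P_t$ has load at most $200\log(m/|P_t|)$.

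For $i\in B$, let $f_i$ be the coordinate functional of $v_i$ on the space with basis $(v_e)_{e\in B}$. Then $(i,j)\in E$ if and only if $f_i(v_j)=1$. Put
$$A_t=F_t\cap\operatorname{span}\{v_i:i\in B\cap P_t\}.$$
The sum $A$ of the spaces $A_t$ is direct, because $B$ is independent.

For $j\in P_s\setminus B$, write $v_j=\sum_ty_t$, where $y_t$ is spanned by the vectors of $B\cap P_t$, and put
$$g_j=v_j+y_s=\sum_{t\ne s}y_t .$$
Property (b), applied to $g_j$ and the vectors $y_t$ with $t\neq s$, shows that $g_j\in F_s$ and that $y_t\in A_t$ for $t\ne s$. In particular $g_j\in A$. We have $f_i(g_j)=0$ for $i\in B\cap P_s$, and $f_i(g_j)=f_i(v_j)$ for all other $i\in B$. Hence
$$(i,j)\text{ is a crossing pair}\iff f_i(g_j)=1.\tag{3}$$

For $i\in B\cap P_t$, the functional $f_i$ vanishes on $A_{t'}$ for $t'\ne t$. If it also vanishes on $A_t$, then $i$ is in no crossing pair. Group the remaining elements of $B\cap P_t$ by the restriction of $f_i$ to $A_t$. Since $\dim A_t\le2$, there are at most three groups $G_{t,1},G_{t,2},G_{t,3}$, some possibly empty.

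Fix $k\in\{1,2,3\}$ and choose a basis of each $A_t$. If $G_{t,k}\neq\emptyset$, choose it so that the common functional of this group equals 1 on one basis vector $b_t$ and equals 0 on the other, if there is another. Let $M_k$ be the matroid represented by the following vectors:

- the chosen basis vectors of all the spaces $A_t$;
- for each piece $P_s$, one copy, labelled $(s,g)$, of each nonzero vector $g\in\{g_j:j\in P_s\setminus B\}$.

By (a), all these vectors occur in $\Gamma$, so $M_k$ is basic. The vectors of the first kind form a base of $M_k$, since they are a basis of $A$. For $i\in G_{t,k}$, the restriction of $f_i$ to $A$ is the coordinate functional of $b_t$. Therefore $b_t$ and $(s,g)$ are adjacent in the exchange graph of $M_k$ if and only if $f_i(g)=1$.

Each piece $P_t$ contributes at most $2+3$ elements to $M_k$. Give each of them weight $|P_t|$, so that the total weight is at most $5m$, and apply Lemma 5. In each resulting biclique, replace $b_t$ by $G_{t,k}$, drop the other basis vectors, and replace $(s,g)$ by $\{j\in P_s\setminus B:g_j=g\}$. By (3), this gives bicliques of the exchange graph of $M$ that cover all crossing pairs with $i\in\bigcup_tG_{t,k}$.

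Doing this for $k=1,2,3$ covers all crossing pairs. Since $m/|P_t|\ge2$, an element of $P_t$ receives load at most
$$3\Big(30+10\log\frac{5m}{|P_t|}\Big)\le200\log\frac m{|P_t|}.$$
Each step takes polynomial time, and the recursion visits fewer than $2m$ sets. ∎

Theorems 1, 2 and 3 together give the main upper bound.

**Theorem 4.** *For every regular matroid on $m$ elements, every base and all positive penalties, the unbounded sum-type problem has a nonadaptive one-sided $\varepsilon$-tester with*
$$O\big(\varepsilon^{-1}\log m\cdot\log(\varepsilon^{-1}\log m)\big)$$
*readings, and an $\varepsilon$-estimator with $(\varepsilon^{-1}\log m)^{O(1/\varepsilon^2)}$ readings.*

The cover also speeds up the exact solution of the problem in [2], where $\mathbf c$ is given and one requires $-l_e\le d_e-c_e\le u_e$, with $0\le l_e\le c_e$ and $u_e\ge0$.

**Corollary 1.** *Suppose that the penalties are integers bounded by a polynomial in $m$. For a spanning tree of a graph with $m$ edges, the bounded sum-type problem can be solved with high probability in $m^{1+o(1)}$ time. The same holds for a regular matroid after polynomial preprocessing that depends only on $M$ and $B$.*

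*Proof.* We recall the reduction of [2, Section 3]. The problem is infeasible exactly when $c_j-l_j>c_i+u_i$ for some $(i,j)\in E$. Otherwise, a pair $(i,j)\in E$ forces $i$ to change if $c_i<c_j-l_j$, and forces $j$ to change if $c_j>c_i+u_i$. An optimal solution changes the forced elements and a minimum penalty node cover of the conflicts with no forced end. Changed elements of $B$ go to their upper bounds, and the other changed elements go to their lower bounds.

Feasibility and the forced elements are found by taking maxima and minima in each biclique of Theorem 3. Remove the forced elements. Join a source to each $i\in B$ with capacity $w_i$, and join each $j\notin B$ to a sink with capacity $w_j$.

For each biclique $(I,J)$, sort $I\cup J$ by increasing utility, placing $J$ first in ties. Create a directed path with one new node per element in this order. Add an arc from each $i\in I$ to its node, and an arc from the node of each $j\in J$ to $j$. The arcs of the path and these added arcs have capacity $W+1$.

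Now $j$ is reachable from $i$ exactly when $(i,j)$ is a conflict. A minimum cut therefore gives the required node cover. The network has $O(m\log m)$ arcs and polynomially bounded integer capacities, so the algorithm of [9] finds the cut in $m^{1+o(1)}$ time.

For a graph, use Lemma 5 with unit weights. The hierarchy has $O(\log m)$ levels, each built in linear time. Each $j$ has $O(\log m)$ candidate clusters, and a depth-first numbering decides in constant time whether $\pi_j$ uses a given edge. So the cover is built in $O(m\log m)$ time. ∎

## 5 Inverse problem on minor-closed classes

Let $\kappa(X)=\operatorname{rank}(X)+\operatorname{rank}(S\setminus X)-\operatorname{rank}(S)$. A matroid has *branch-depth* at most $k$ if $S$ is the set of leaves of a tree of radius at most $k$, having an internal node, with the following property. For every internal node $v$, every union $X$ of the subsets of $S$ lying in the components left by deleting $v$ satisfies $\kappa(X)\le k$.

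Gollin, Hendrey, Mayhew and Oum [18, Corollary 1.3] proved that, for each finite field and each fan, the matroids representable over that field without that fan as a minor have bounded branch-depth.

**Lemma 7.** *If $M$ is representable over a finite field $\mathbb F$ and has branch-depth at most $k$, then the exchange graph of every base has a biclique cover of load at most $4k|\mathbb F|^k$.*

*Proof.* Represent $M$ by an identity matrix on $B$ followed by a $B\times(S\setminus B)$ matrix $D$. Then $E$ is the support of $D$, and
$$\kappa(X)=\operatorname{rank}D[B\cap X,\,S\setminus(B\cup X)]+\operatorname{rank}D[B\setminus X,\,X\setminus B].$$
Root the tree at an internal node within distance $k$ of every node. Let $v$ be an internal node with $a$ children, and let $S_v$ be the set of leaves below it. The children divide $S_v$ into $a$ parts.

For each of the $2^a$ unions $X$ of parts, the matrix $D[B\cap X,\,S_v\setminus(B\cup X)]$ has rank at most $k$. It therefore has at most $|\mathbb F|^k$ distinct rows. For each distinct nonzero row, form the biclique whose sides are the elements having that row and the support of the row. Give it multiplicity $4\cdot2^{-a}$.

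If $v$ is the lowest common ancestor of the ends of $(i,j)\in E$, then a quarter of the sets $X$ contain $i$ and omit $j$. So $(i,j)$ is covered with multiplicity at least 1. Each element has at most $k$ internal ancestors, and each of them adds at most $4|\mathbb F|^k$ to its load. ∎

For the lower bound we use [7, Theorem 1.1], which sharpens [14]. For sufficiently small $\varepsilon$ and infinitely many $n$, it takes $\Omega(\varepsilon^{-1}\log(\varepsilon n))$ readings to distinguish sorted sequences of $n$ natural numbers from those that need at least $\varepsilon n$ changes to become sorted. This holds even for adaptive algorithms with two-sided error.

**Lemma 8.** *For every $n$, some minor of a fan has $2n$ elements and a base with the following property. With unit penalties, an $\varepsilon$-tester for it distinguishes, with the same number of readings, nonincreasing sequences of $n$ natural numbers from those that need at least $2\varepsilon n$ changes to become nonincreasing.*

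*Proof.* Take the vertices $0,1,\dots,n$, the path edges $i_a=\{a-1,a\}$ and the further edges $j_a=\{0,a\}$, for $1\le a\le n$. This graph is obtained from a fan graph by contracting its first spoke. Let $B$ be the path. Then $(i_a,j_b)\in E$ if and only if $a\le b$.

Given a sequence $\sigma_1,\dots,\sigma_n$, set $c_{i_a}=c_{j_a}=\sigma_a$. If the sequence is nonincreasing, there is no conflict. In general, if $Y$ covers all conflicts, the indices $a$ with $i_a,j_a\notin Y$ give a nonincreasing subsequence. So at most $z(\mathbf c)$ changes make the sequence nonincreasing. If $2\varepsilon n$ changes are needed, then $z(\mathbf c)\ge2\varepsilon n=\varepsilon W$. ∎

An $\varepsilon$-estimator gives a $3\varepsilon$-tester, so the lower bound applies to both tasks. Combining Lemmas 7 and 8 with Theorems 1 and 2, we obtain the following dichotomy.

**Theorem 5.** *Let $\mathcal M$ be a minor-closed class of matroids representable over a fixed finite field, and consider the unbounded sum-type problem.*

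- *(i) Suppose that $\mathcal M$ omits some fan. Then every member, with any base and positive penalties, has an $\varepsilon$-tester with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ readings and an $\varepsilon$-estimator with $(1/\varepsilon)^{O(1/\varepsilon^2)}$ readings. The constants depend only on $\mathcal M$.*
- *(ii) Suppose that $\mathcal M$ contains every fan. Then, for each sufficiently small $\varepsilon$ and infinitely many $m$, some member on $m$ elements has a base for which, with unit penalties, every $\varepsilon$-tester and every $\varepsilon$-estimator needs $\Omega(\varepsilon^{-1}\log(\varepsilon m))$ readings.*

Theorem 4 does not extend to all binary matroids. Every bipartite graph is the exchange graph of a binary matroid: take its biadjacency matrix as $D$. Hence [23, Theorem 4.11] gives, for fixed $\alpha>0$ and $\varepsilon\le1/8$, binary matroids on which nonadaptive testers need $\Omega(m^{1/2-\alpha})$ readings.

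It also does not extend to the bounded problem of [2], or to the bottleneck-type problem, which minimizes the largest penalty of a changed element.

**Proposition 1.** *For spanning trees with unit penalties, $\Omega(m)$ readings are needed in the worst case to distinguish the values $0$ and $W/2$ in the bounded sum-type problem. The same holds for distinguishing the values $0$ and $1$ in the bottleneck-type problem.*

*Proof.* Let $B$ be a path of $n$ edges, and add $n$ parallel edges joining its ends. Put $l_e=0$ and $u_e=1$ for all $e$. If all utilities equal 1, both optimal values are 0. If one added edge has utility 2 instead, every edge of $B$ must be raised, and the values become $n=W/2$ and $1$. Choose that edge uniformly at random. For an algorithm with $q$ readings, the probability of any answer differs by at most $q/n$ between the two cases. Hence $q\ge n/3$. ∎

## 6 Conclusion

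For fixed $\varepsilon$, polylogarithmically many readings estimate the unbounded sum-type optimum of a regular matroid within $\varepsilon W$. Among minor-closed classes over a fixed finite field, fans are the only obstruction to a bounded number of readings. For fixed small $\varepsilon$, the testing complexity of a minor-closed class of regular matroids is therefore either $O(1)$ or between $\Omega(\log m)$ and $O(\log m\log\log m)$.

Three questions are not settled here. Is the factor $\log\log m$ necessary? Can the exponent of $\log m$ in the estimator be made independent of $\varepsilon$, as it can for sequences [21]? Does every proper minor-closed class of binary matroids have biclique covers of polylogarithmic load?
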